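\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algo2e,ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Mn}{M$^{\natural}$}
\newcommand{\euler}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\out}{\operatorname{out}}
\newcommand{\inn}{\operatorname{in}}
\newcommand{\Zt}{\widetilde Z}

\title{Multiplicative Drift Analysis Is Nearly Tight\\ for Discrete Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the multiplicative drift theorem is applied to the fitness, the resulting runtime bound grows with the logarithm of the range of fitness values. For linear functions and minimum spanning trees, the (1+1)~Evolutionary Algorithm is known to take polynomial time whatever the range. We show that this fails for their common generalization, the \Mn-convex functions. Up to sign, these are the gross substitutes functions.

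If $f\colon\{0,1\}^n\to\{0,\dots,R\}$ is \Mn-convex, multiplicative drift bounds the expected optimization time by $\euler n^2(1+\ln R)$. We prove an almost matching lower bound. There are constants $c,C>0$ such that for all large $n$ and $n^2\le R\le\exp(\exp(n^c))$, some function of this kind requires $n^2\ln R/(\ln\ln R)^C$ evaluations with probability $1-o(1)$. This holds from a uniformly random start, and for every elitist $(1+\lambda)$ algorithm with unbiased mutation and $\lambda\le\sqrt n$, even if it adapts its mutation strengths to the fitness values seen.

For doubly exponential $R$, all these algorithms thus need time $\exp(n^{\Omega(1)})$, although steepest descent reaches an optimum in $O(n)$ moves.
\end{abstract}

\section{Introduction}

A basic aim in the theory of evolutionary algorithms is to find structural properties of a fitness function that guarantee efficient optimization. Convexity is an obvious candidate. In this work we determine, up to a small factor, what the standard exchange notion of discrete convexity guarantees for the (1+1)~Evolutionary Algorithm ((1+1)~EA) and its relatives.

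\subsection{Multiplicative Drift and the Range of Fitness Values}

The multiplicative drift theorem of Doerr, Johannsen, and Winzen~\cite{DJW12} applies when each iteration removes, in expectation, a $\delta$-fraction of a potential. If the potential is the distance of an integer fitness from its optimal value, the theorem gives the bound $(1+\ln R)/\delta$, where $R$ is the range of the fitness.

The (1+1)~EA only compares fitness values, so one may suspect that the factor $\ln R$ is an artifact of the proof. Two main examples in~\cite{DJW12} support this. On linear functions, a potential defined in the search space gives $O(n\log n)$ for all weights; see also~\cite{DJW02,Witt13}. For minimum spanning trees~\cite{NW07}, Reichel and Skutella~\cite{RS09} obtained a polynomial bound that does not depend on the weights. They replace the weights by equivalent ones of polynomial bit length, in the spirit of Frank and Tardos~\cite{FT87}.

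Multiplicative drift alone cannot imply such bounds, since a long path function~\cite{HGD94,DJW02} acquires it when its values are rescaled. The question is whether the structure that causes the drift in these examples also makes the range irrelevant.

\subsection{Discrete Convex Functions}

In both examples, the drift comes from an exchange property. Functions with this property are called \emph{\Mn-convex}~\cite{MS99,Mur03}. They include linear functions, weights of matroid bases, valuated matroids~\cite{DW92}, and optimal values of minimum cost flow problems. On $\{0,1\}^n$, their negatives are exactly the gross substitutes functions of economics~\cite{FY03}.

These functions are very benign. A point that cannot be improved by flipping one or two bits is optimal. Steepest descent with a simple tie-breaking rule ends after $O(n)$ moves~\cite{Mur04}. For the related sampling problem, the down-up walk mixes in a time that depends neither on the weights nor on the starting point~\cite{ALOVV21}. This sets the class apart from problems in which every improving path can be long, such as those in~\cite{KV26}.

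\subsection{Our Results}

A short drift argument shows that the (1+1)~EA minimizes every \Mn-convex function $f\colon\{0,1\}^n\to\{0,\dots,R\}$ in expected time at most $\euler n^2(1+\ln R)$ (Theorem~\ref{thm:upper}).

Our main result, Theorem~\ref{thm:main}, is that this bound is nearly tight. For large $n$ and $n^2\le R\le\exp(\exp(n^c))$, we construct such a function on which a run from a random initial point needs
\[
\frac{n^2\ln R}{(\ln\ln R)^{C}}
\]
evaluations with probability $1-o(1)$. Here $c$ and $C$ are absolute positive constants. The same function works for all elitist $(1+\lambda)$ algorithms with unbiased mutation and $\lambda\le\sqrt n$. So no choice of mutation rates, whether static, heavy-tailed, or self-adjusting, gives a polynomial bound that is independent of the range. Also, in the worst case over the class, none of these algorithms beats the plain (1+1)~EA by more than a factor $(\ln\ln R)^{O(1)}$.

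The difficulty is that convexity forbids us to hide the optimum. Improving moves towards it exist in every non-optimal point, and the algorithm makes them again and again. Our function lets a random descent repair the effect of these moves, so that it passes through a long sequence of scales of fitness values.

The construction uses three ideas from earlier work. Long sequences of random sets appear in the hard monotone functions of~\cite{DJSWZ10,LS18}. Balcan and Harvey~\cite{BH18} used lossless expanders to impose superpolynomially many rank constraints on one matroid, and Section~\ref{sec:function} develops a version of this idea with costs. Making some random choices far more likely than others is a familiar device in lower bounds for randomized pivoting rules~\cite{FHZ11}.

\section{Multiplicative Drift on Discrete Convex Functions}

We always minimize. We write $[n]=\{1,\dots,n\}$, $a^+=\max\{a,0\}$, and $x(A)=\sum_{i\in A}x_i$. The $i$-th unit vector is $\chi_i$, and $\chi_0=0$.

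\subsection{The Exchange Property}

The domain of $f\colon\mathbb Z^n\to\mathbb R\cup\{\infty\}$ is the set on which $f$ is finite. A function with non-empty domain is \emph{\Mn-convex} if for all $x,y$ in the domain and all $i$ with $x_i>y_i$ there is a $j$, with $j=0$ or $x_j<y_j$, such that
\begin{equation}\label{eq:exchange}
f(x)+f(y)\ge f(x-\chi_i+\chi_j)+f(y+\chi_i-\chi_j).
\end{equation}
It is \emph{M-convex} if $j\neq0$ can always be chosen. A function on $\{0,1\}^n$ is regarded as infinite elsewhere. We use the following facts from Chapter~6 and Section~9.6 of Murota's book; part~(d) is its Theorem~6.4.

\begin{theorem}[\cite{Mur03}]\label{thm:murota}
The following hold whenever the resulting function has a non-empty domain and does not take the value $-\infty$.
\begin{itemize}
\item[(a)] Both classes are closed under positive scaling, translation, adding a linear function, and restriction to a box.
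\item[(b)] The minimum cost of an integer flow in a network with integer capacities and linear costs is an M-convex function of the node supplies. Replacing each variable of an M-convex function by a sum of its own new binary variables gives an M-convex function.
\item[(c)] A sum of univariate convex functions of $x(A)$, where $A$ ranges over a laminar family, is \Mn-convex. If $f$ and $h$ are \Mn-convex, then so is $x\mapsto\min_{x'}\{f(x')+h(x-x')\}$.
\item[(d)] Let $f$ have the same domain as some M-convex function. If the condition for M-convexity holds for all $x,y$ with $\|x-y\|_1=4$, then $f$ is M-convex.
\end{itemize}
\end{theorem}

\subsection{The Upper Bound}

The (1+1)~EA flips each bit of its current point independently with probability $1/n$ and keeps the result unless it is worse.

\begin{theorem}[Multiplicative Drift~\cite{DJW12}]\label{thm:drift}
Let $X_0,X_1,\dots$ take values in $\{0,\dots,R\}$, and let $\delta>0$. Suppose that $\mathrm E[X_t-X_{t+1}\mid X_t=s]\ge\delta s$ for all $t$ and all $s>0$ with $\Pr[X_t=s]>0$. Then the expected first time with $X_t=0$ is at most $(1+\ln R)/\delta$.
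\end{theorem}

The argument used for spanning trees in~\cite{NW07,DJW12} extends directly.

\begin{theorem}\label{thm:upper}
Let $n\ge2$ and $R\ge1$, and let $f\colon\{0,1\}^n\to\{0,\dots,R\}$ be \Mn-convex. From any initial point, the (1+1)~EA finds a minimum of $f$ in an expected number of at most $\euler n^2(1+\ln R)$ iterations.
\end{theorem}

\begin{proof}
Let $x$ be the current point and let $y$ be a minimum. If $y\ne x$, we apply~(\ref{eq:exchange}), exchanging the roles of $x$ and $y$ if necessary. This gives one or two positions in which $x$ and $y$ differ such that flipping them in both points yields $x'$ and $y'$ with $f(x)-f(x')\ge f(y')-f(y)$. We repeat this with $y'$ in place of $y$ until $x$ is reached.

The result is a family of disjoint flips of $x$ whose gains sum to at least $f(x)-\min f$. Each is sampled with probability at least $1/(\euler n^2)$, and no loss is ever accepted. So Theorem~\ref{thm:drift} applies with $\delta=1/(\euler n^2)$.
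\end{proof}

\subsection{The Lower Bound}

We consider the class of algorithms given by Algorithm~\ref{alg}. It combines unbiased variation~\cite{LW12} with elitist selection~\cite{DL17}. The strengths and the breaking of ties may depend on all fitness values seen so far, on earlier choices, and on private randomness. They may not depend on the bit strings in any other way. Binomially distributed strengths give the (1+1)~EA and the $(1+\lambda)$~EA.

\begin{algorithm2e}[h]
choose $x\in\{0,1\}^n$ uniformly at random\;
\For{each generation}{
choose strengths $\ell_1,\dots,\ell_\lambda\in\{0,\dots,n\}$\;
independently for each $i$, create $y_i$ by flipping a uniformly random set of $\ell_i$ bits of $x$\;
replace $x$ by one of $x,y_1,\dots,y_\lambda$ with the smallest fitness\;}
\caption{An elitist unbiased $(1+\lambda)$ algorithm.}\label{alg}
\end{algorithm2e}

\begin{theorem}\label{thm:main}
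There are constants $c,C>0$ such that the following holds for all sufficiently large $n$ and all integers $R$ with $n^2\le R\le\exp(\exp(n^c))$. There is an \Mn-convex function $f\colon\{0,1\}^n\to\{0,\dots,R\}$ on which every elitist unbiased $(1+\lambda)$ algorithm with $\lambda\le\sqrt n$ needs, with probability $1-o(1)$, at least $n^2\ln R/(\ln\ln R)^C$ evaluations to find a minimum.
\end{theorem}

Taking the largest admissible $R$ gives the following.

\begin{corollary}
For all large $n$ there is an \Mn-convex function $f\colon\{0,1\}^n\to\mathbb Z$ on which each of these algorithms needs $\exp(n^{\Omega(1)})$ evaluations with probability $1-o(1)$.
\end{corollary}

Section~\ref{sec:function} constructs an M-convex function of integer variables, Section~\ref{sec:descent} analyzes a random descent on it, and Section~\ref{sec:bits} transfers the result to bit strings.

\section{A Convex Function with Many Scales}\label{sec:function}

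Let $L=20000$ and let $k$ be a sufficiently large multiple of $L$. We set
\[
\theta=Lk/2,\qquad Q=\theta+3k,\qquad H=k^5,\qquad m=k^7,\qquad \tau=120m/(Lk).
\]
Let $T$ be an integer with $2\le T\le2^{k/100}$, and let $W_t=m^{4(T+1-t)}$ for $0\le t\le T$.

\subsection{Nearly Disjoint Sets}

For sets $c_1,c_2,\dots$ and an index set $I$, we write $c(I)=\bigcup_{t\in I}c_t$.

\begin{lemma}\label{lem:words}
There are $k$-element sets $c_1,\dots,c_{T+1}\subseteq[m]$, any $3H$ consecutive ones of which are pairwise disjoint, with the following property. Let $I\subseteq[T]$ with $|I|\le\tau$, and let $I_0\subseteq[T]\setminus I$ be a possibly empty interval with at most $3H$ elements. Then there are pairwise disjoint sets $c'_t\subseteq c_t\setminus c(I_0)$, $t\in I$, of size $0.9k$.
\end{lemma}

\begin{proof}
We draw the sets in order, one element at a time. Each element is uniform among those not yet used in the current set or the preceding $3H$ sets. There are always at least $m/2$ choices.

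Fix $I$ and $I_0$, and let $j=|I|\ge1$. A \emph{collision} is a draw for $I$ that repeats an earlier draw for $I\cup I_0$, or a draw for $I_0$ that repeats an earlier draw for $I$. There are at least $kj-|c(I)\setminus c(I_0)|$ collisions. The conditional probabilities of a collision sum to at most
\[
kj\cdot\frac{2k(\tau+3H)}m+3Hk\cdot\frac{2kj}m\le\frac{250kj}L.
\]
By the Chernoff bound, $0.1kj$ or more collisions occur with probability at most $(2500\euler/L)^{0.1kj}\le2^{-0.1kj}$. There are at most $T^{j+2}\le2^{0.03kj}$ pairs $(I,I_0)$ with $|I|=j$. So with positive probability, $|c(I)\setminus c(I_0)|\ge0.9k|I|$ holds for all pairs. Hall's theorem now gives the sets $c'_t$.
\end{proof}

\subsection{The Function}

We use the following non-negative integer coordinates, and think of their values as numbers of \emph{particles}.
\begin{itemize}
\item Each $i\in[m]$ is a \emph{cell} with coordinates $u_i,v_i,s_{i,1},\dots,s_{i,L}\in\{0,1\}$. We call $l$ the \emph{class} of $s_{i,l}$. A coordinate $u_i$ or $v_i$ of value $0$ is a \emph{hole}.
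\item Each residue $j$ modulo $3H$ is a \emph{gate} with coordinates $g_j,y_j,d_j$. They satisfy $y_j\le2k$ and $g_j+y_j+d_j\le3k$.
\item There is one more coordinate $\rho$, the \emph{reservoir}.
\end{itemize}
A \emph{state} is such a vector $z$ with coordinate sum $4m$. \emph{Stage} $t$ consists of the cells in $c_t$ and the gate $t\bmod 3H$. We omit indices when they are clear.

Each cell has $L$ \emph{seats} and each gate has $3k$, so a stage has $\theta+Q$ seats. A \emph{placement} for a state $z$ and a set $J\subseteq[T]$ is obtained as follows. The particles of a gate sit in that gate. The $s$-particles of cell $i$ sit in that cell, except that one of them may \emph{cover} the hole $u_i$ if $u_i=0$. Let $l_i$ be the class of the cover, with $l_i=0$ if there is none. Finally, each $t\in J$ has $Q$ \emph{tokens}. Each of them
\begin{itemize}
\item takes an empty seat of stage $t$ at price $0$, or
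\item takes a hole $v_i$ with $i\in c_{t+1}$ at price $W_t$, or
\item takes an uncovered hole $u_i$ with $i\in c_{t+1}$ at price $2W_t$, or
\item stays unplaced at price $3W_t$.
\end{itemize}
A seat or hole takes at most one token, and the tokens of $t$ use at most one hole per cell. The cost of the placement is the total price plus $m^2Y+E$, where $Y=\sum_j(y_j+2d_j)$ and
\begin{equation}\label{eq:E}
E=\sum_{j}(3k-g_j)+\sum_{i}\Big(\sum_{l}s_{i,l}+(1-v_i)+3(1-u_i)(L+1-l_i)\Big).
\end{equation}
We have $0\le E<m^2$ and $m^2Y+E<m^4$. Let $\varphi_J(z)$ be the minimum cost of a placement, and let
\[
\varphi(z)=\max\{\varphi_J(z):J\subseteq[T],\ |J|\le\tau\}.
\]
These functions are infinite on vectors that are not states. Deleting tokens does not increase the cost of a placement, so $\varphi_J$ is monotone in $J$.

Informally, a random descent will behave as follows. Suppose that more than $\theta$ particles sit in stage $t$. The surplus becomes cheaper when $u$ and then $v$ are removed from the cells of stage $t+1$. Each such cell now attracts a cover. Class $L$ is best, but we shall make the lower classes arrive first, so the cell collects all $L$ of them. In this way stage $t+1$ fills up to $\theta$. The small gains from better covers cannot push it further. They can, however, pay for trading $g$-particles against $s$-particles, and this frees seats in the gate. The remaining moves that gain $W_t$ drop their particles into these seats. When the surplus of stage $t$ is gone, stage $t+1$ has one.

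\subsection{The Function is M-Convex}

\begin{lemma}\label{lem:convex}
The function $\varphi$ is M-convex, and its minimum is $0$.
\end{lemma}

\begin{proof}
We first write $\varphi_J$ as the value of a flow problem. Each coordinate is a node whose supply is its value, and each $t\in J$ is a node of supply $Q$. The seats of a cell or gate form one node, joined to $\rho$ by an arc of capacity $L$ or $3k$. The nodes $u_i$ and $v_i$ have an additional demand of $1$, which may be served from $\rho$. The node $\rho$ has an additional demand of $2m+Q|J|$. The other arcs represent the options of particles and tokens, where the tokens of $t$ reach the two holes of a cell through one common arc of capacity $1$. Integer flows correspond to placements, and the cost is linear up to a constant. By Theorem~\ref{thm:murota}(a,b), $\varphi_J$ is M-convex. Its domain is the set of all states.

Next we show that for each state $z$ and each $J$ with $|J|\le\tau$, there is a set $J'\subseteq J$ with $|J'|\le\tau/6$ and $\varphi_{J'}(z)=\varphi_J(z)$. Take the sets $c'_t$ of Lemma~\ref{lem:words} for $I=J$ and $I_0=\emptyset$. Starting with $J'=\emptyset$, we repeatedly add an index $t\in J\setminus J'$ for which
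\begin{equation}\label{eq:crowded}
\sum_{i\in c'_t}\sum_l s_{i,l}+L\,|c'_t\cap c(J')|>0.3Lk.
\end{equation}
The sets $c'_t$ are disjoint. When $t$ is added, $c'_t\cap c(J')$ is therefore contained in the union of the sets $c_q\setminus c'_q$ with $q\in J'$. Summing~(\ref{eq:crowded}) over the final set $J'$ gives $0.3Lk|J'|\le4m+0.1Lk|J'|$, that is, $|J'|\le\tau/6$.

Take an optimal placement for $J'$. For $t\in J\setminus J'$, inequality~(\ref{eq:crowded}) fails, so $c'_t$ has at least $0.6Lk\ge Q$ empty seats. All remaining tokens can thus be seated for free, and $\varphi_J(z)=\varphi_{J'}(z)$.

Hence the maximum defining $\varphi(z)$ is attained by a set of size at most $\tau/6$. Given six states, let $J$ be the union of their six sets. By monotonicity, $\varphi$ and $\varphi_J$ agree on all six states. The exchange condition for two states at distance $4$ involves at most six vectors. So $\varphi$ is M-convex by Theorem~\ref{thm:murota}(d).

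Finally, consider the state with $u=v=1$ and $s=0$ in all cells and $g=3k$ in all gates. All tokens fit into the sets $c'_t$, so its value is $0$.
\end{proof}

A \emph{swap} $a\to b$ moves one particle from coordinate $a$ to another coordinate $b$. To avoid ties, we number the $O(m)$ coordinates by $1,2,\dots$ and set
\[
\psi(z)=m^3\varphi(z)+\sum_a a\,z_a.
\]
This function is M-convex and smaller than $m^{4T+6}$ on all states, and its linear term is smaller than $m^3$. Every swap changes $\psi$. We call a swap \emph{improving} if it leads to a state with a smaller value of $\psi$. A swap that lowers $\varphi$ is improving, and one that raises $\varphi$ is not.

\section{Random Descent Visits Every Scale}\label{sec:descent}

Let $K=m^{12}$ and $\omega=2L+21$. We give each coordinate two exponents.
\[
\begin{array}{c|ccccccc}
 & u & v & s_l & g & y & d & \rho\\\hline
\out & 1 & 0 & 0 & L+8 & 0 & 4 & \omega\\
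\inn & 0 & 0 & \omega-4-l & L+12 & \omega+3 & \omega+2 & \omega
\end{array}
\]
Let $\mu(a)=K^{\out(a)}$ and $\nu(a)=K^{\inn(a)}$, with the one exception that $\mu(v)=k^2$.

A \emph{weighted descent} is a random sequence of states along which $\psi$ does not increase and which has the following property. In each step, conditional on the past, there is a number $p\ge0$ such that
\begin{itemize}
\item[(D1)] each improving swap $a\to b$ is made with probability between $p\mu(a)\nu(b)$ and $10p\mu(a)\nu(b)$;
\item[(D2)] for all $j\ge2$, the state moves by $2j$ or more in $\ell_1$-distance with probability at most $pK^{-j}$.
\end{itemize}
Let $z^{(0)}$ be the state with $u=v=1$ in all cells and $g=3k$ in all gates, and with $s_{i,l}=1$ exactly if $i\in c_1$.

\begin{theorem}\label{thm:descent}
There is a constant $0<\gamma\le1/100$ such that the following holds for all sufficiently large $k$ and $2\le T\le2^{\gamma k}$. With probability at least $1-2^{-\gamma k}$, a weighted descent from $z^{(0)}$ does not reach a minimum of $\psi$ with fewer than $T$ changes of state.
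\end{theorem}

The proof takes up the rest of this section.

\subsection{The Function Near the Trajectory}

The \emph{waste} of a cell is its summand in~(\ref{eq:E}) with the best available cover. The waste of a gate is $y+2d$. A cell has waste $0$ exactly if $u=v=1$ and it has no $s$-particle. One swap changes the total waste of any set of cells and gates by at most $C_0=6L+6$.

The \emph{load} $Z_q$ is the number of particles that sit in stage $q$ when all holes that can be covered are covered. Let $1\le t<T$ and $J_t=\{t-H,\dots,t+1\}\cap[T]$. We call stage $t$ the \emph{source} and stage $t+1$ the \emph{target}.

Suppose that the waste outside the stages in $J_t$ is at most $k/10$. Then $\rho>0$, and we claim that $\varphi=\varphi_{J_t}$. Given $J$ with $|J|\le\tau$, apply Lemma~\ref{lem:words} to $I=J\setminus J_t$ and $I_0=J_t$. Each set $c'_q$ contains at least $0.8k$ cells without $s$-particles, and these seat all tokens of $q$. Thus $\varphi_J\le\varphi_{J\cup J_t}=\varphi_{J_t}$, which proves the claim.

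The stages in $J_t$ are disjoint, so $\varphi$ is now easy to describe. If $Z_q>\theta$ for some $q\in J_t$ with $q<t$, then $\varphi\ge W_{t-1}$. Otherwise
\begin{equation}\label{eq:local}
\varphi=\alpha W_t+\beta W_{t+1}+m^2Y+E<W_{t-1},
\end{equation}
where $\alpha,\beta\le3Q$ are obtained as follows.

Each cell of the target offers one place of price $1$ if $v=0$, and one of price $2$ if $v=1$ and $u=0$. There are also unlimited places of price $3$. The number $\alpha$ is the sum of the $(Z_t-\theta)^+$ cheapest prices. Let $\Zt$ be the least number of particles sitting in the target in a placement that attains $\alpha$. It can exceed $Z_{t+1}$, because a hole taken by a token is not covered. The number $\beta$ is computed like $\alpha$, from $(\Zt-\theta)^+$ and the cells in $c_{t+2}$.

Values of the form~(\ref{eq:local}) are ordered lexicographically by $(\alpha,\beta,Y,E)$. We note two consequences of this description.
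\begin{itemize}
\item[(O1)] If $Z_t\ge\theta$ grows by one, then $\alpha$ grows, even if one new hole appears at the same time. The same holds for $\Zt$ and $\beta$.
\item[(O2)] If moving a particle to the reservoir leaves $\alpha$ unchanged, it lowers $\Zt$ by at most one.
\end{itemize}
For (O1), delete the token in the new hole, or any paying token if that hole is unused. For (O2), put the particle back. If this displaces a token, another place of the same price is available for it. In all cases, at most one more particle needs a seat.

\subsection{Orderly Swaps}

\emph{Round $t$} consists of the steps that start in a state with $W_t\le\varphi<W_{t-1}$. The \emph{level} of a swap $a\to b$ is $\out(a)+\inn(b)-\omega$. The swaps $\rho\to y$ and $\rho\to d$ are never improving. All other swaps of non-negative level appear in the following table, where $a\ne\rho$.
\[
\begin{array}{l|l@{\qquad}l|l}
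\text{swap}&\text{level}&\text{swap}&\text{level}\\\hline
a\to\rho & \out(a) & \rho\to u,\ \rho\to v & 0\\
a\to d & \out(a)+2 & \rho\to g & L+12\\
a\to y & \out(a)+3 & \rho\to s_l & 2L+17-l\\
g\to s_l & L+4-l & &
\end{array}
\]
An improving swap is \emph{orderly} if no improving swap has a higher level. Any other change of state, by $\ell_1$-distance $2j$, counts as $j$ \emph{faults}. A coordinate $a$ is \emph{profitable} if the swap $a\to\rho$ lowers $\alpha$. A \emph{landing} is a swap from a profitable coordinate to the coordinate $y$ or $d$ of the target. Every landing that leads to a state is improving.

\begin{lemma}\label{lem:orderly}
Consider a state in round $t<T$ whose waste outside the stages in $J_t$ is at most $k/20$.
\begin{itemize}
\item[(a)] Some improving swap has level at least $0$. If $\beta>0$, or if the target has $d>0$ or $g+y+d<3k$, then some improving swap has level at least $2$.
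\item[(b)] An orderly swap involves the reservoir, or has the form $g\to s$, or is $d\to y$ within one gate, or is a landing. In the last case $\Zt\ge\theta$.
\item[(c)] An orderly swap never inserts an $s$-particle that is seated in some optimal placement for $J_t$ and the resulting state.
\item[(d)] An orderly swap does not increase the waste of any cell or gate outside the source and the target.
\end{itemize}
\end{lemma}

\begin{proof}
The description above applies to the state and to all states one swap away. We have $Z_t>\theta>3k$.

(a) Some $s$-particle of the source is seated, and hence profitable. It can move to the reservoir. If $g+y+d<3k$ in the target, it can also land in $d$. If $d>0$, then $d\to\rho$ is improving. In the remaining case $g\ge k$, and $g\to\rho$ is improving if $\beta>0$.

(b) By (a) and the table, we only have to examine an orderly swap $a\to y$ or $a\to d$ with $a\ne\rho$. A swap within one gate keeps all loads, so it must lower $Y$ and is $d\to y$.

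Otherwise the receiving gate has room for a particle. The swap $\rho\to g$ into this gate has a higher level, so it is not improving. Hence the gate belongs to a stage $q\in J_t$ whose load is at least $\theta$, where for the target we use $\Zt$.

Let $q\le t$. The load $Z_q$ must not grow, since this would raise $\varphi$; for $q=t$ this is (O1). So $a$ lies in a cell of stage $q$, and $Z_q$ is unchanged. Then $\alpha$ and $\beta$ are unchanged and $Y$ grows, a contradiction.

Let $q=t+1$ and suppose that $a$ is not profitable. By (O1), $\Zt$ must not grow, so $a$ lies in a cell of the target. By (O2), $\Zt$ is unchanged. Again $\alpha$ and $\beta$ are unchanged and $Y$ grows, a contradiction.

(c) Moving such a particle on to the reservoir lowers $\varphi$. So $\rho\to s$ is not improving. If $g\to s$ is improving, then so is $g\to\rho$, which has a higher level.

(d) For gates this follows from (b). By (c), an inserted $s$-particle has the highest class present in a cell with $u=0$, so it lowers the waste. By (b), every other orderly swap in a cell outside the source and the target involves the reservoir and has level at most $1$. Then $\beta=0$ by (a). The swap keeps $\alpha$, $\beta$, and $Y$, and it changes $E$ by the same amount as the waste.
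\end{proof}

\subsection{The Surplus Moves to the Next Stage}

Let $\eps>0$ be a small constant. The constants in terms $O(\eps k)$ below depend only on $L$. We measure stage $q$ by
\[
P_q=y+\sum_{i\in c_q}\Big(\sum_l s_{i,l}-1\Big)^+,
\]
where $y$ belongs to the gate of the stage. We have $P_q\le Z_q$, and $P_q$ can only drop when an $s$- or $y$-particle is removed.

In round $t$, a cell of the target is \emph{released} if $v=0$. It is \emph{good} if it had waste $0$ at the start of the round and has since not been touched by a fault or a slip. Otherwise it is \emph{bad}. The \emph{early part} of the round lasts as long as some good cell is not released. A \emph{slip} is an orderly swap in the early part that removes an $s$ or $y$, or inserts a $u$ or $v$, in the source or the target.

\begin{lemma}\label{lem:round}
Let $\eps$ be sufficiently small. Suppose that at the start of round $t<T$,
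\begin{equation}\label{eq:invariant}
\begin{gathered}
P_t\ge\theta+1.3k,\quad\text{and}\\
\text{the waste outside the stages }t-H,\dots,t\text{ is at most }C_0\eps k.
\end{gathered}
\end{equation}
Suppose that the round ends after at most $\eps k$ faults and at most $\eps k$ slips. Then it contains an orderly swap $v\to\rho$ in the target, and it ends with $P_{t+1}\ge\theta+1.3k$. In particular, round $t+1$ follows.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:orderly}(d) and induction, the waste outside the stages in $J_t$ stays at most $2C_0\eps k\le k/20$. Only $O(\eps k)$ cells are ever bad.

In the early part, $Z_t\ge P_t\ge\theta+1.3k-2\eps k>\theta+k$. So the round outlasts its early part, and during that part all places offered by the cells of the target are taken. In particular, $v$ is profitable in every unreleased cell, and $u$ is profitable if $u=v=1$. Below, $g$, $y$, and $d$ refer to the target unless we say otherwise.

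\emph{Step 1: Good cells.} We show that in the early part, a good cell first loses $u$, then loses $v$, and then receives $s_1,s_2,\dots$ in this order.

Suppose that $v\to b$ is orderly while $u=1$. Then $b$ is $\rho$, $y$, or $d$, and $u\to b$ is improving and has a higher level. This is a contradiction. Before the release, the hole $u$ is absent or taken by a token, so no $s$-particle is inserted by Lemma~\ref{lem:orderly}(c).

After the release, let $l$ be the highest class present, with $l=0$ if there is none. By Lemma~\ref{lem:orderly}(c), an orderly insertion $a\to s_{l'}$ has $l'>l$. The swap $a\to s_{l+1}$ has the same effect on all loads. It lowers the cost of the cell by $2$, while removing a $g$-particle adds only $1$ to $E$. So it is improving too, and the levels force $l'=l+1$.

Consequently, in the early part,
\begin{equation}\label{eq:load}
P_{t+1}+g+d\le\Zt\le P_{t+1}+g+d+O(\eps k).
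\end{equation}
The left inequality holds throughout the round.

\emph{Step 2: The target fills up.} There are $k-O(\eps k)$ orderly releases of good cells. Let $\sigma_0$ be the moment just before the first of them, and let $\sigma$ be the moment just before the $(0.6k)$-th. We claim that at time $\sigma$,
\begin{equation}\label{eq:sigma}
g=d=0,\qquad P_{t+1}\ge\theta-O(\eps k),\qquad y\le0.6k+O(\eps k).
\end{equation}

A release has level at most $3$, so no swap of level $4$ or more is improving at time $\sigma$. Hence $d=0$. Suppose that all released good cells hold all $L$ classes. Then $P_{t+1}\ge(L-1)(0.6k-O(\eps k))>\theta$. So $\beta>0$, and $g=0$ because $g\to\rho$ is not improving. Suppose instead that some released good cell lacks its next class. Inserting this class from $\rho$ is not improving, so $\Zt\ge\theta$. Inserting it from $g$ would be improving, so $g=0$. Now~(\ref{eq:load}) gives the bound on $P_{t+1}$.

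It remains to bound $y$. Up to time $\sigma_0$ we have $\Zt\le3k+O(\eps k)<\theta$. So no landing is orderly, and $y+d=O(\eps k)$. The release at time $\sigma_0$ is therefore an orderly swap $v\to\rho$, as the lemma asserts. It has level $0$. Hence at time $\sigma_0$ the target has $d=0$, and no coordinate of type $u$, $g$, or $d$ is profitable.

A coordinate of one of these types is profitable only in three situations: a target cell has $u=v=1$, a source cell has $u=1$ and an $s$-particle, or the source has $g+d>0$. By Lemma~\ref{lem:orderly}(b,c), and since $\rho\to g$ in the source raises $\alpha$, only faults and slips create such cells or particles. Each creates at most a constant number. Moreover, a landing in $d$ is not orderly while $y<2k$, because landing in $y$ has a higher level.

Landings from $s$ or $y$ of the source are slips, and there are only $O(\eps k)$ releases of bad cells. So up to time $\sigma$, all but $O(\eps k)$ increases of $y$ are releases of good cells. This proves~(\ref{eq:sigma}).

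\emph{Step 3: The target overflows.} After time $\sigma$, the following three statements hold by a joint induction over the steps.
\begin{itemize}
\item $P_{t+1}\ge\theta-O(\eps k)$. Indeed, by the third statement, only faults lower $P_{t+1}$.
\item $g=O(\eps k)$. Indeed, an orderly swap $\rho\to g$ results in $\Zt\le\theta$, and so in $g\le\theta-P_{t+1}$.
\item No orderly swap removes an $s$ or $y$ of the target. Indeed, since $g<k$, we have $d>0$ or $g+y+d<3k$. By Lemma~\ref{lem:orderly}(a), orderly swaps have level at least $2$. Such a removal would then be a landing, but these coordinates are not profitable.
\end{itemize}

If $y$ ever reaches $2k$, then $P_{t+1}$ has gained $1.4k-O(\eps k)$ since time $\sigma$, by~(\ref{eq:sigma}). Suppose that it does not. Then only faults increase $d$, so the gate always has room for a particle. By the levels, every orderly swap from a profitable coordinate is then a landing in $y$.

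After time $\sigma$, there are $0.4k-O(\eps k)$ such swaps that release a good cell. Also, $P_t\le\theta$ at the end of the round, so there are at least $1.3k-O(\eps k)$ such swaps that lower $P_t$. Hence $P_{t+1}$ gains at least $1.7k-O(\eps k)$.

In both cases the round ends with $P_{t+1}\ge\theta+1.4k-O(\eps k)\ge\theta+1.3k$. Then $\beta>0$, so $W_{t+1}\le\varphi<W_t$.
\end{proof}

\subsection{Errors Do Not Accumulate}

We use a simple estimate for two disjoint kinds of steps, $A$ and $B$. Suppose that in each step, conditional on the past, $\Pr[B]\le\eta\Pr[A]$. Then the probability that $b$ steps of kind $B$ occur before the $(a+1)$-th step of kind $A$ is at most
\begin{equation}\label{eq:race}
\binom{a+b}{b}\Big(\frac{\eta}{1+\eta}\Big)^{b}.
\end{equation}
This is a union bound over the positions of the $B$-steps among the first $a+b$ steps of either kind.

\begin{proof}[Proof of Theorem~\ref{thm:descent}]
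We consider the rounds $1,\dots,T-1$. The \emph{regions} of round $t_0$ are the individual stages $q\ge1$ with $t_0-H\le q<t_0$, and one further region made of all cells and gates outside the stages $t_0-H,\dots,t_0+H$. They avoid the source and the target during the rounds $t_0,\dots,t_0+H-1$. We stop the process at the first of the following failures.
\begin{itemize}
\item[(F1)] More than $\eps k$ faults occur within $H$ consecutive rounds.
\item[(F2)] More than $\eps k$ slips occur in one round.
\item[(F3)] The rounds $t_0,\dots,t_0+H-1$ are completed, and some region of round $t_0$ has had positive waste during all of them.
\end{itemize}

Until a failure occurs, (\ref{eq:invariant}) holds at the start of each round $t$. This is clear for $t=1$, and Lemma~\ref{lem:round} carries the first condition forward. For the second, let $t>H$. Each region of round $t-H$ had waste $0$ at some time in the last $H$ rounds. By Lemma~\ref{lem:orderly}(d), only faults have added waste to it since. These regions cover everything outside the stages $t-H,\dots,t$. For $t\le H$, that part had waste $0$ initially, and the same argument applies.

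So without a failure, the descent has to pass through all rounds $1,\dots,T$ before it reaches $\varphi=0$. It remains to bound the probability of each failure.

\emph{Failure (F1).} By~(\ref{eq:local}), $\psi$ takes $O(k^2m^7)$ values in one round. Every swap lowers $\psi$, and every larger change counts as faults. So up to a failure, $H$ rounds contain at most $m^9$ changes of state.

There are $O(m^2)$ swaps. By (D1), a swap that is not orderly is at most $10k^2/K$ times as likely as an orderly one. Together with (D2), this shows that a change of state counts as $j$ or more faults with conditional probability at most $m^{-9j}$. If $X$ is the number of faults in given $H$ rounds, we get $\mathrm E[2^X]\le(1+4m^{-9})^{m^9}\le\euler^4$. Hence $\Pr[X>\eps k]\le\euler^42^{-\eps k}$.

\emph{Failure (F2).} At any time, $O(k)$ swaps are possible slips. Each is a swap of level $0$ involving the reservoir, or a landing from $s$ or $y$. Take an unreleased good cell. By (D1), the slip is at most $10/k^2$ times as likely as the swap from $v$ of this cell to $\rho$, or to the same landing coordinate, respectively. Good cells are released at most $k$ times in a round. By~(\ref{eq:race}) with $\eta=O(1/k)$, a given round fails with probability at most $2^{-\eps k}$.

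\emph{Failure (F3).} Fix a region of positive waste. Let $A$ be the swaps that lower its waste, and let $B$ be the orderly swaps $v\to\rho$ in the target. If a $B$-step is possible, then $\beta=0$ by Lemma~\ref{lem:orderly}(a). We show that the region then has an improving $A$-swap of level at least $0$.

If the region contains a $y$-particle, a $d$-particle, or a seated $s$-particle, we move it to the reservoir. Otherwise the region contains a hole, which we fill from the reservoir. This cannot overload a stage in $J_t$. Indeed, the further region meets no such stage, and a stage without seated $s$-particles has load at most $3k$.

Therefore $\Pr[B]\le10k^3\Pr[A]$. The region starts with waste $O(k)$, by~(\ref{eq:invariant}) in the case of the further region, and faults add $O(k)$. So only $O(k)$ steps of kind $A$ can occur before its waste is $0$. By Lemma~\ref{lem:round}, the $H$ rounds contain at least $H=k^5$ steps of kind $B$. By~(\ref{eq:race}), the region fails with probability $\exp(O(k\log k)-\Omega(k^2))$.

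A union bound over at most $T$ rounds and $H+1$ regions per round proves the theorem with $\gamma=\min\{\eps/3,1/100\}$.
\end{proof}

\section{The Runtime of Elitist Algorithms on Bit Strings}\label{sec:bits}

We now realize the weights $\mu$ and $\nu$ by blocks of bits. Further bits lead the algorithm to $z^{(0)}$ and make large mutations useless.

\subsection{The Fitness Function}

For a coordinate $a$ with largest possible value $h_a\le4m$, we take a block of $4m\mu(a)+4m\nu(a)+h_a$ bits. We let $z_a$ be the number of ones in the block minus $4m\mu(a)$. In a state, the block thus has between $4m\mu(a)$ and $8m\mu(a)$ ones, and between $4m\nu(a)$ and $8m\nu(a)$ zeros. Together the blocks form the \emph{core}, which has $N=k^{O(1)}$ bits. Note that $N\ge K$.

Let $R_0=m^{4T+6}$. For a core string $x$, let
\[
F(x)=\min_{x'\in\{0,1\}^N}\big\{\psi(z(x'))+R_0\|x-x'\|_1\big\}.
\]
By Theorem~\ref{thm:murota}, $F$ is \Mn-convex. It equals $\psi(z(x))<R_0$ if $z(x)$ is a state, and it is at least $R_0$ otherwise. With $M=2(N+1)R_0$ we have $0\le F\le M/2$.

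Fix a core string $x^{(0)}$ that encodes $z^{(0)}$. Let $A$ and $B$ be the sets of its zeros and ones. Assume that $N\le n^{0.01}$. Besides the core, we use two \emph{pads} of $\lfloor n/4\rfloor$ bits each. The remaining bits are \emph{free} and do not affect the fitness.

A bit is \emph{wrong} if it is a one in the first pad, a zero in the second pad, or a core bit that differs from $x^{(0)}$. Other pad bits are \emph{right}. Let $\xi_1$ and $\xi_2$ be the numbers of wrong bits in the two pads, let $\xi=\xi_1+\xi_2$, and let $D=\lceil n^{0.2}\rceil$. The fitness of a point with core $x$ is
\[
f=\min_{x'\in\{0,1\}^N}\big\{F(x')+h(x-x',\xi_1,\xi_2)\big\},
\]
where
\begin{align*}
h(w,\xi_1,\xi_2)=M\|w\|_1&+2M(\xi_1+w(A)-D)^++2M(D-\xi_1)^+\\
&+2M(\xi_2-w(B)-D)^++2M(D-\xi_2)^+.
\end{align*}
The singletons, the two pads, the first pad together with $A$, and the second pad together with $B$ form a laminar family. So $f$ is \Mn-convex by Theorem~\ref{thm:murota}(a,c). Its values are integers between $0$ and $3nM$.

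\begin{lemma}\label{lem:f}
The function $f$ has the following properties.
\begin{itemize}
\item[(a)] If $\xi_1=\xi_2=D$, then $f=F(x)$. Otherwise $f\ge M$.
\item[(b)] If $\xi_1,\xi_2\ge D+N$, then $f$ equals $f_{\mathrm{lin}}:=\mathrm{const}+M\|x-x^{(0)}\|_1+2M\xi$.
\item[(c)] Moving $\xi_1$ or $\xi_2$ one step further from $D$ raises $f$ by at least $M/2$. Flipping any one bit changes $f$ by at most $2M$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $h=0$ if $w=0$ and $\xi_1=\xi_2=D$, and $h\ge M$ otherwise.

(b) Here $h$ is a constant plus $2M\xi$ plus a sum of terms for the single core bits. The term for bit $i$ is smaller by at least $M$ if $x'_i\ne x^{(0)}_i$. As $F\le M/2$, the minimum is attained when $x'$ is the complement of $x^{(0)}$. Substituting this gives the formula.

(c) By symmetry we consider $\xi_1$. If $\xi_1\le D$, the optimal $x'$ agrees with $x$ on $A$, so lowering $\xi_1$ costs $2M$.

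Let $\xi_1>D$ and let $x'$ be optimal. If $\xi_1+w(A)>D$, then lowering $\xi_1$ saves $2M$. Otherwise some $i\in A$ has $x_i=0$ and $x'_i=1$. Lowering both $\xi_1$ and $x'_i$ saves $M$ in $h$ and costs at most $M/2$ in $F$.

Flipping a pad bit changes $h$ by at most $2M$. After flipping a core bit $x_i$, we let $x'_i$ be the new value of $x_i$. This raises $F+h$ by at most $M$.
\end{proof}

\subsection{Mutations of Arbitrary Strength}

We only look at the first $\exp(n^{0.0005})$ evaluations of a run. Core bits and wrong pad bits are called \emph{rare}. An offspring is \emph{viable} if it is not worse than its parent. In this subsection the parent has $\xi\le n^{0.3}$. The fitness is either $f_{\mathrm{lin}}$, or it is $f$ and the parent has $\xi_1,\xi_2\ge D$.

A viable offspring that flips $j$ rare bits flips at most $4j$ right pad bits. To see this, flip the right pad bits first and use Lemma~\ref{lem:f}(c), or the formula for $f_{\mathrm{lin}}$. In particular, a better offspring flips a rare bit.

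Let $\ell_0=n^{0.001}$. Almost half of all bits are right pad bits, and at most $2n^{0.3}$ bits are rare. By Chernoff bounds, an offspring of strength $\ell>\ell_0$ is viable with probability $\exp(-\Omega(\ell_0))$. With probability $1-o(1)$ this never happens, so we may treat all such offspring as rejected.

Now let $\ell\le\ell_0$, and let $n'$ be the number of free bits. The probability that the flipped non-free bits form a given set of size $j$ is $q_j=\binom{n'}{\ell-j}/\binom n\ell$. We have
\begin{equation}\label{eq:q}
q_{j+1}\le\frac{3\ell_0}n\,q_j\qquad\text{and}\qquad q_2=O(n^{-2}),
\end{equation}
where the second bound holds because $q_2=O(\ell^2\,0.6^{\ell}/n^2)$.

The offspring is viable and flips exactly a given set of $j\ge1$ rare bits with probability at most $\sum_{i\le4j}n^iq_{j+i}\le n^{0.005j}q_j$. Summing over sets of rare bits, we obtain
\begin{align}
\Pr[\text{viable, at least two rare bits flip}]&\le n^{-0.3}q_1,\label{eq:two}\\
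\Pr[\text{viable, a core bit flips}]&\le2n^{0.015}q_1,\label{eq:core}\\
\Pr[\text{viable, a rare bit flips}]&\le n^{-0.6}.\label{eq:any}
\end{align}
By~(\ref{eq:any}) and $\lambda\le\sqrt n$, an offspring that is better than its parent is selected with conditional probability $1-o(1)$. So the probability that a generation makes a given kind of improvement is $1-o(1)$ times the sum of the probabilities for its offspring. For any kind of change, this sum is an upper bound. Hence ratios between the probabilities for a single offspring carry over to generations, up to a factor $1+o(1)$.

\begin{lemma}\label{lem:start}
With probability $1-o(1)$, the run on $f$ either has no parent with $\xi_1=\xi_2=D$, or the first such parent has the core $x^{(0)}$.
\end{lemma}

\begin{proof}
Let $\xi^*=2D+\lceil n^{0.15}\rceil$. We first follow the run on $f_{\mathrm{lin}}$ that uses the same random choices. All statements below hold with probability $1-o(1)$.

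Initially $\xi\le0.27n$, and by elitism $\xi\le0.3n$ always. Let the parent have $\xi>n^{0.3}$. If $\ell\le n/2$, then in expectation at least $\xi/2$ wrong pad bits stay wrong. Otherwise, in expectation $\Omega(n)$ right pad bits become wrong. By Chernoff bounds, the first parent with $\xi\le n^{0.3}$ still has $\xi\ge n^{0.3}/4$.

A \emph{repair} flips one wrong bit and no other non-free bit. Each wrong bit is repaired with probability $q_1$, and repairs are improvements. Every other viable offspring with at most one rare flip keeps both $\xi$ and the core. At most $n^{0.3}$ repairs of pad bits are needed to reach $\xi^*$. By~(\ref{eq:two}), no offspring with two rare flips is selected before that.

A given wrong core bit survives these repairs with probability at most
\[
\prod_{\xi^*<\xi\le n^{0.3}/4}\frac{\xi}{\xi+1-o(1)}=n^{-0.1+o(1)}.
\]
As $N\le n^{0.01}$, the first parent with $\xi\le\xi^*$, if there is one, has $\xi=\xi^*$ and the core $x^{(0)}$. By elitism, all points evaluated until then have $\xi\ge\xi^*-N$.

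Both $f_{\mathrm{lin}}$ and the algorithm treat all pad positions symmetrically. So for each evaluated point, conditional on $\xi$, the set of wrong pad bits is uniformly distributed. By Hoeffding's inequality, all evaluated points satisfy $|\xi_1-\xi_2|\le n^{0.01}\sqrt\xi$. For $\xi\ge\xi^*-N$ this implies $\xi_1,\xi_2\ge D+N$. By Lemma~\ref{lem:f}(b), the runs on $f$ and $f_{\mathrm{lin}}$ coincide until $\xi=\xi^*$.

We continue with the run on $f$. Suppose that the core is $x^{(0)}$, that $\xi_1,\xi_2\ge D$, and that $\xi>2D$. Then at least $D$ repairs of pad bits lower $f$ by $M/2$ or more. At $\xi=\xi^*$ we have $f-F(x^{(0)})\le2M\lceil n^{0.15}\rceil$, so only $O(n^{0.15})$ such repairs can be selected.

By Lemma~\ref{lem:f}(c), a viable offspring with $\xi_1<D$ or $\xi_2<D$ flips at least two rare bits. By~(\ref{eq:two}) and~(\ref{eq:core}), the probability that such an offspring, or one with a different core, is selected before $\xi=2D$ holds is $O(n^{0.15}\cdot n^{0.015}/D)=o(1)$.
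\end{proof}

\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k$ be the least multiple of $L$ with $2^{\gamma k}\ge\ln R$. Let $T=\lfloor c_1\ln R/\ln k\rfloor$ for a small constant $c_1>0$. Since $R\ge n^2$, both $k$ and $T$ tend to infinity, and $T\le2^{\gamma k}$. We have $N=(\ln\ln R)^{O(1)}\le n^{0.01}$ if $c$ is small enough. The values of $f$ are at most $3nM=nk^{O(T)}\le n\sqrt R\le R$ if $c_1$ is small enough.

By Lemma~\ref{lem:f}(a), no point is optimal before $\xi_1=\xi_2=D$ holds. By Lemma~\ref{lem:start}, we may assume that the core is $x^{(0)}$ at that moment. From then on, every parent has $\xi_1=\xi_2=D$, its core encodes a state $z$, and its fitness is $\psi(z)$. We show that these states form a weighted descent.

Consider an offspring of strength at most $\ell_0$. Let $r_j$ be the probability that it keeps $\xi_1$ and $\xi_2$ and flips exactly a given set of $j$ core bits. Then $r_j=\sum_Uq_{j+|U|}$, where $U$ ranges over the sets of pad bits whose flipping keeps $\xi_1$ and $\xi_2$. These sets have even size, and at most $(2Dn)^i$ of them have size $2i$. So~(\ref{eq:q}) gives
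\[
r_{j+1}\le\frac{3\ell_0}{n}\,r_j\qquad\text{and}\qquad r_2\le2q_2=O(n^{-2}).
\]

For $j\ge2$, the offspring is viable and flips at least $2j$ core bits with probability at most $\sum_{i\ge2j}N^ir_i\le r_2N^{-j}\le r_2K^{-j}$. A swap $a\to b$ is realized by between $16m^2\mu(a)\nu(b)$ and $64m^2\mu(a)\nu(b)$ pairs of core bits, and otherwise only by flipping four or more core bits. Hence (D1) and (D2) hold for each generation, where $p$ is $8m^2$ times the sum of the values $r_2$ of its offspring.

By Theorem~\ref{thm:descent}, with probability $1-o(1)$ the state has to change $T$ times before a minimum is found. Each offspring is viable and changes the state with probability $O(N^2/n^2)$. By Markov's inequality, the generations that contain the first $n^2T/N^3$ evaluations produce $T$ changes with probability $O(1/N)=o(1)$. For small $c$, these evaluations are among the first $\exp(n^{0.0005})$. Finally, $n^2T/N^3\ge n^2\ln R/(\ln\ln R)^C$ for a suitable constant $C$.
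\end{proof}

\section{Discussion and Outlook}

For linear functions, passing from the fitness to a potential in the search space removes the range from the runtime bound. We have seen that no choice of potential achieves this for all \Mn-convex functions. For $n^2\le R\le\exp(\exp(n^c))$, the worst-case optimization time of the (1+1)~EA on this class is $n^2\ln R$ up to a factor $(\ln\ln R)^{O(1)}$. So the fitness itself is a nearly optimal potential in the worst case.

The hard functions are artificial. They have many optima, their existence is shown by the probabilistic method, and our constant $c$ is very small. Their values have superpolynomially many digits whenever the runtime is superpolynomial, and by Theorem~\ref{thm:upper} this cannot be avoided. We do not know whether the worst case over all ranges is $\exp(\Omega(n))$.

Our result also shows that on this class, the choice among improvements matters more than the mutation strength. Always taking the best local move leads to an optimum in $O(n)$ moves, whereas taking random ones can be exponentially slow. It would be interesting to know which mechanisms used in practice restore a bound independent of the range. Natural candidates are large populations, non-elitist selection, and crossover.

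\end{document}
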